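# One domain-liftable knowledge base approximates every Bayesian network query

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study knowledge bases of weighted quantifier-free formulas in two variables, in which some binary relations are declared to be functions. Exact inference from such a knowledge base is known to be polynomial in the domain size $n$. We determine the complexity of approximating the probability of a unary ground atom when $n$ is written in binary. This problem is polynomial-time equivalent to approximate inference in arbitrary propositional Markov networks with hard constraints and binary-coded integer log-weights. One fixed knowledge base and one fixed query suffice: every Bayesian network query can be encoded, to any precision, in the domain size alone. Consequently, all knowledge bases in the class admit approximate inference in time polylogarithmic in $n$ if and only if P = NP. We also show that their limit probabilities are exactly the limit-computable reals in $[0,1]$, and that it is undecidable whether a limit known to be 0 or 1 equals 1.

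*Keywords:* Lifted inference; Two-variable logic; Bayesian networks; Asymptotic probabilities

## 1. Introduction

A relational knowledge base defines one probability distribution for each finite domain. Queries can be answered by building a propositional network over the ground atoms, and lifted inference is the attempt to do better. Its model is logical deduction, where a conclusion can often be drawn at a cost that does not depend on the number of individuals.

Jaeger [10] gave the first general limit to this attempt. For systems that allow first-order conditioning, he showed that deciding whether a fixed query has positive probability is not always polynomial in the domain size $n$, unless NETIME = ETIME. He pointed out that the usual hardness results for Bayesian networks do not transfer to this setting, since the groundings of one knowledge base are too special a family of networks. His proof uses spectra of first-order sentences instead. He also observed that convergence of the query probability yields approximations in constant time, and left open how to find the domain size from which the limit may be used. Lower bounds for more restricted languages were later obtained by Jaeger [11] and Beame et al. [1].

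The main positive results concern two variables. A class of knowledge bases is called *domain-liftable* if inference for each member is polynomial in $n$. Van den Broeck [22] proved this for universal two-variable theories. Kuusisto and Lutz [14] added one functional relation, and Kuželka [15] covered the whole two-variable logic with counting quantifiers, $\mathrm{C}^2$, which permits any number of functional relations. Recent work continues to speed up these algorithms (Sun et al. [20]).

A running time polynomial in $n$ is still exponential in the length of the number $n$. One may hope that on large domains an approximate answer is much cheaper. For $\mathrm{C}^2$ the argument from spectra raises no objection. Kopczyński and Tan [12] showed that its spectra are ultimately periodic, so that positivity is trivial to decide.

However, the typical models of a sentence can satisfy numerical relations that the sentence does not enforce. Let $\mathtt f$ be the graph of a function, and consider the rules

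$$\mathtt f(u,v)\to \mathtt h(v),\qquad \mathtt h(u)\wedge \mathtt h(v)\to\neg \mathtt r(u,v). \tag{1}$$

There are $\binom nm m^n2^{n^2-m^2}$ models in which $\mathtt h$ has $m$ elements. Every $m$ from $1$ to $n$ is possible, but almost all models have $m\sim\sqrt{n/(2\ln 2)}$. A random model of (1) thus extracts a square root.

We show that, with more functions, a random model can be made to solve any fixed polynomial optimization problem over the integer points of a growing simplex, and to solve it exactly. From this we obtain a fixed two-variable knowledge base with functional relations whose query probability approximates the answer to any given propositional inference problem, at a domain size computable in polynomial time. Conversely, for every knowledge base of this kind, the probability of a unary atom is approximated by a propositional network of size polylogarithmic in $n$. Up to a polynomial, then, no method for this class has a better worst case than constructing a small propositional network and evaluating it. The same construction shows that limit probabilities in the class cannot be computed.

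Some earlier results are related. Cozman and Mauá [4] studied inference in relational Bayesian network specifications with domain sizes in unary and in binary. Gottesman and Irani [6] encoded instances in the size of a fixed tiling problem. Grove, Halpern and Koller [7] proved that asymptotic conditional probabilities are undecidable for full first-order logic. In [6,7], as in [10], the constraints themselves describe a computation. In our construction the computation is carried out by the relative numbers of models. Representing polynomials by counts, in order to apply Hilbert's tenth problem, is an idea found in Ioannidis and Ramakrishnan [9] and Hatami and Norine [8].

## 2. Two-variable representation systems

As in [10], we identify $n$ with $\{0,\dots,n-1\}$ and write $\mathrm{Mod}_n(S)$ for the set of $S$-structures over $n$. We put $0^0=1$.

**Definition 1.** A *functional two-variable knowledge base* $\Phi$ consists of

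- a finite vocabulary $S$ of unary and binary relation symbols, with some binary symbols $\mathtt f_1,\dots,\mathtt f_d$ declared *functional*;
- finitely many quantifier-free formulas $\chi_i(u,v)$, with rational weights $w_i\ge0$.

A structure $\mathcal M\in\mathrm{Mod}_n(S)$ has weight 0 if some $\mathtt f_j$ is not the graph of a total function. Otherwise its weight is $\prod_i w_i^{n_i}$, where $n_i$ is the number of pairs satisfying $\chi_i$ in $\mathcal M$. If the total weight is positive, $P_n^\Phi$ denotes the normalized distribution. We call $\Phi$ *plain* if all $w_i$ are 0 and no $\chi_i$ contains equality.

From now on, "knowledge base" has this meaning. For plain $\Phi$, the distribution $P_n^\Phi$ is uniform on the models of a sentence

$$\forall u\forall v\,\chi(u,v)\ \wedge\ \bigwedge_j\forall u\,\exists^{=1}v\ \mathtt f_j(u,v),$$

with $\chi$ free of quantifiers and equality. All knowledge bases are domain-liftable by [15].

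Next we fix a format for propositional inference problems.

**Definition 2.** A *propositional network* $\mathcal N$ consists of a Boolean circuit $C$ with inputs $\boldsymbol x=(x_1,\dots,x_l)$ and a vector $\boldsymbol c$ of $l$ integers, written in binary. If $C$ is satisfiable, $\mathrm{val}(\mathcal N)$ is the probability of $x_1=1$ under the distribution proportional to $C(\boldsymbol x)2^{\boldsymbol c\cdot\boldsymbol x}$.

With one extra variable per gate, this is a Markov network with local hard constraints and unary potentials. The format also covers conditional queries to Bayesian networks with rational parameters. For these we take $\boldsymbol c=0$ and give each table row an input block holding an integer below the common denominator of that row. The circuit computes the node values from these integers, checks the evidence, and checks that $x_1$ is the truth value of the query.

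The lower bounds in this paper all come from the next lemma. For an integer polynomial $G(y_1,\dots,y_r)$ with $r\ge2$, let $\mathrm{Min}_G(s)$ be the set of minimizers of $G$ on $\{\boldsymbol y\in\mathbb N^r \mid y_1+\dots+y_r=s\}$. Put

$$\rho_G(s):=\frac{\sum_{\boldsymbol y\in \mathrm{Min}_G(s)}y_1}{\sum_{\boldsymbol y\in \mathrm{Min}_G(s)}(y_1+y_2)}$$

whenever the denominator is nonzero.

**Lemma 3.** *From a nonzero $G$ one can effectively construct a plain knowledge base $\Phi_G$ with a unary symbol $\mathtt q$, an integer $J$, and a polynomial-time computable real $\kappa>0$ with the following properties. The distribution $P_n^{\Phi_G}$ is defined for all $n\ge2$. Let*

$$\sigma:=n^{1/(4J)},\qquad I_n:=\{s\in\mathbb N \mid |s-\kappa\sigma|\le\sigma^{2/3}\}.$$

*If $n$ is sufficiently large and $\rho_G$ is defined throughout $I_n$, then $P_n^{\Phi_G}(\mathtt q(0))$ is within $e^{-\sigma/2}$ of a convex combination of the numbers $\rho_G(s)$, $s\in I_n$.*

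**Proof.** *Construction.* Unary relations partition the domain into an *outer* class and *inner* classes $B,Z,K,W,Y_1,\dots,Y_r$. Let $m$ be the number of inner elements. Let $z,k,w,y_i$ be the sizes of $Z,K,W,Y_i$, and let $s=\sum y_i$. Put $D=\deg G+1$ and $J=D+2$, and define

$$\Gamma=\Big(k-\frac{z^2}{m}\Big)^2+\Big(w-\frac{z^J}{m^{J-1}}\Big)^2+w^2+s^2+ks,$$

$$Q=\Lambda m^{2J}-m^{2J-2}\Gamma,\qquad p=\Lambda(s+1)^D-G(\boldsymbol y).$$

Here $m^{2J-2}\Gamma$ is a homogeneous integer polynomial of degree $2J$ in the sizes of the inner classes. We choose the integer $\Lambda\ge10$ larger than twice the sum of the absolute values of the coefficients of this polynomial and of $G$. Then $Q$ and $p$, as polynomials in the class sizes, have nonnegative integer coefficients. Moreover, for $m\ge1$,

$$0\le\Gamma\le\tfrac12\Lambda m^2,\qquad p\ge1,\qquad \ln p=\ln\Lambda+D\ln(s+1)+O\big(1/(s+1)\big). \tag{2}$$

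Assign the polynomial $Q$ to the outer class, $wp$ to $Z$, and $w$ to every other inner class. We arrange that each element has as many independent choices as the value of the polynomial of its class. Write that polynomial as a sum of monomials with coefficient 1, allowing repetitions. Introduce a unary symbol $\mathtt o$ for each summand, and require each element to satisfy exactly one such symbol, belonging to its own class. If $\mathtt o$ stands for the product of the sizes of classes $C_1,\dots,C_e$, require

$$\mathtt o(u)\wedge\mathtt f_j(u,v)\to C_j(v)\quad(j\le e),\qquad \mathtt o(u)\to\mathtt f_j(u,u)\quad(e<j\le 2J),$$

where $\mathtt f_1,\dots,\mathtt f_{2J}$ are functional. For a given partition this yields $Q^{n-m}w^mp^z$ possibilities.

We add three further components.

- A binary relation $\mathtt r$ is required to be false on all pairs of inner elements. It contributes the factor $2^{n^2-m^2}$.
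- Functional relations $\mathtt g,\mathtt g'$ satisfy $\mathtt g(u,v)\leftrightarrow\mathtt g'(v,u)$, so that $\mathtt g$ is a permutation. We require $\mathtt g$ to preserve each $Y_i$, and $\mathtt g(u,u)$ to hold outside $\bigcup Y_i$. This contributes $\prod y_i!$.
- A functional relation $\mathtt h$ satisfies $\mathtt h(u,v)\leftrightarrow\mathtt c(v)$, so that $\mathtt c$ marks exactly one element. We require $\mathtt c(v)\to Y_1(v)\vee Y_2(v)$ and $\mathtt c(v)\to(\mathtt q(u)\leftrightarrow Y_1(v))$.

This defines the plain knowledge base $\Phi_G$. For a *size vector* $(m,z,k,w,\boldsymbol y)$ put

$$N:=\frac{n!}{(n-m)!\,(m-z-k-w-s)!\,z!\,k!\,w!}\;2^{n^2-m^2}\,Q^{n-m}\,w^m\,p^z. \tag{3}$$

There are $(y_1+y_2)N$ models with this size vector, and $y_1N$ of them satisfy $\mathtt q(0)$. Taking $m=2$ and $w=y_1=1$ shows that models exist for all $n\ge2$.

Call a size vector *heavy* if its value of $N$ is at least $e^{-\sigma}$ times the largest one. In particular, a heavy vector has $m,w\ge1$. We show that for large $n$ every heavy vector satisfies

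$$s\in I_n\quad\text{and}\quad\boldsymbol y\in\mathrm{Min}_G(s). \tag{4}$$

Fix a heavy vector. Each of the following four steps compares it with another vector, whose $\ln N$ can be larger by at most $\sigma$. Implied constants depend only on $G$.

*Step 1: the size $m$.* For every vector with $N>0$, (3) gives

$$\ln N=n^2\ln2+n\ln\Lambda+F(m)+n\ln\Big(1-\frac{\Gamma}{\Lambda m^2}\Big)+O(m\ln n),$$

where $F(m)=2Jn\ln m-m^2\ln2$. The maximum of $F$ lies at $m_0=\sqrt{Jn/\ln2}$. Since $F''\le-2\ln2$, we have $F(m)\le F(m_0)-(m-m_0)^2\ln2$.

Compare with the vector given by $m=\lfloor m_0\rfloor$, $w=1$ and $z=k=s=0$, for which $\Gamma=2$. We obtain $(m-m_0)^2=O((m+m_0)\ln n)$, and so $|m-m_0|=O(\sqrt{m_0\ln n})$. Hence

$$m=m_0\big(1+O(1/\sigma)\big)=\Theta(\sigma^{2J}),\qquad \lambda:=\frac{n-m}{\Lambda m^2}=\lambda_0\big(1+O(1/\sigma)\big), \tag{5}$$

where $\lambda_0=\ln2/(J\Lambda)$.

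*Step 2: the sizes $w,z,k$.* From now on all comparison vectors have the same $m$ as the heavy vector. Up to a term depending only on $n$ and $m$, $\ln N$ equals

$$E=(n-m)\ln\Big(1-\frac{\Gamma}{\Lambda m^2}\Big)+m\ln w+z\ln p+\ln\frac{m!}{(m-z-k-w-s)!\,z!\,k!\,w!}.$$

The first term is at most $-\lambda\Gamma$, and the others are nonnegative and $O(m\ln m)$. Comparison with $w=1$, $z=k=s=0$ gives $\Gamma=O(m\ln m)$. For any vector satisfying this bound, the first term of $E$ is $-\lambda\Gamma+O(\ln^2m)$.

Write $x=z/m$. The bound on $\Gamma$ implies that $w$, $s$, $mx^J$ and $|k-mx^2|$ are all $O(\sqrt{m\ln m})$. Thus $x=O(\ln m/\sigma)$ and $z+k+w+s=O(m\ln m/\sigma)$. With $R:=m\ln^2m/\sigma$ we therefore have

$$E=(m\ln w-\lambda w^2)-\lambda(\Gamma-w^2)+O(R). \tag{6}$$

The first bracket is largest at $w_0=\sqrt{m/(2\lambda)}$, and it falls below its maximum by at least $\lambda(w-w_0)^2$.

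Compare with the vector given by $w=\lfloor w_0\rfloor$, $z=\lfloor m(w/m)^{1/J}\rfloor$, $k=\lfloor z^2/m\rfloor$ and $s=1$. It also satisfies (6), its first bracket is within $O(1)$ of the maximum, and it has $\Gamma-w^2=O(m/\sigma^2)$. For the heavy vector it follows that

$$(w-w_0)^2+(w-mx^J)^2+(k-mx^2)^2+ks=O(R).$$

Since $\sqrt R/w_0=O(\ln m/\sqrt\sigma)$ and $J\ge3$, this yields in turn

$$\frac1x=(2\lambda m)^{1/(2J)}\Big(1+O\Big(\frac{\ln m}{\sqrt\sigma}\Big)\Big),\qquad k=mx^2\big(1+O(1/\sigma)\big),\qquad s=O(\sigma\ln^2m). \tag{7}$$

In particular, $z=\Theta(\sigma^{2J-1})$ and $k=\Theta(\sigma^{2J-2})$.

*Step 3: the size $s$.* Keep $m,z,k,w$ fixed and vary $\boldsymbol y$ in the range $s=O(\sigma\ln^2m)$. Then $\Gamma$ remains $O(m\ln m)$. The term $\lambda s^2$, the error $O(\ln^2 m)$, and the variation of the last term of $E$ are all $O(\sigma^3)$, and hence $O(z/\sigma)$.

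Put $s_0=Dz/(\lambda k)=\Theta(\sigma)$ and $\xi=(s+1)/s_0$. By (2),

$$E=\text{const}-Dz(\xi-1-\ln\xi)+O\Big(\frac z{s+1}+\frac z\sigma\Big),$$

where the constant does not depend on $\boldsymbol y$. Comparison with a vector having $s+1=\lfloor s_0\rfloor$ gives

$$\xi-1-\ln\xi=O\Big(\frac1{s+1}+\frac1\sigma\Big).$$

The right side is bounded, so $\xi=\Theta(1)$ and $s=\Theta(\sigma)$. The right side is then $O(1/\sigma)$, so $\xi=1+O(\sigma^{-1/2})$. Together with (5) and (7) this shows that $s=\kappa\sigma+O(\sqrt\sigma\ln n)$, where

$$\kappa=\frac D{\lambda_0}(2\lambda_0)^{1/(2J)}\Big(\frac J{\ln2}\Big)^{1/(4J)}.$$

Hence $s\in I_n$ for large $n$.

*Step 4: the vector $\boldsymbol y$.* Keep $s$ fixed as well. In (3) only the factor $p^z$ now depends on $\boldsymbol y$. The integer $p$ takes its largest value $p^*=O(\sigma^D)$ exactly on $\mathrm{Min}_G(s)$. At any other $\boldsymbol y$, the ratio of $N$ to its value at a minimizer is at most

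$$(1-1/p^*)^z\le\exp\big(-\Omega(\sigma^{2J-1-D})\big)<e^{-\sigma}.$$

This proves (4).

Finally, suppose that $\rho_G$ is defined on $I_n$. A vector maximizing $N$ satisfies (4). Replacing its $\boldsymbol y$ by a minimizer with $y_1+y_2\ge1$ leaves $N$ unchanged, so the number of models is at least $\max N$. The probability that (4) fails is therefore at most $n(n+1)^{r+4}e^{-\sigma}\le e^{-\sigma/2}$. Given (4) and the values of $m,z,k,w,s$, the probability of $\mathtt q(0)$ is exactly $\rho_G(s)$, because $N$ is constant on $\mathrm{Min}_G(s)$. □

## 3. Complexity: Approximate inference

In this section domain sizes are written in binary, and $\varepsilon$ ranges over the numbers $1/2,1/4,1/8,\dots$. Our main result is the following.

**Theorem 4.** *There are a plain knowledge base $\Phi^*$, a unary symbol $\mathtt q$, and an algorithm that maps a propositional network $\mathcal N$ and $\varepsilon$ to a number $n$ such that*

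$$\big|P_n^{\Phi^*}(\mathtt q(0))-\mathrm{val}(\mathcal N)\big|\le\varepsilon$$

*whenever $\mathrm{val}(\mathcal N)$ is defined. The algorithm runs in time polynomial in the size of $\mathcal N$ and in $\log(1/\varepsilon)$.*

To apply Lemma 3 we must represent arbitrarily many Boolean variables by a fixed number of integers of polynomial length. We adapt the device with which Manders and Adleman [17] proved quadratic congruences NP-complete, and check that it preserves the number of solutions.

**Proof.** *Removing the weights.* Let $L_0=l+1+\log_2(1/\varepsilon)$. Call $(\boldsymbol x^*,\boldsymbol x,i,o)$ a *solution*, of *cost* $o$, if

$$C(\boldsymbol x^*)=C(\boldsymbol x)=1,\qquad \boldsymbol c\cdot\boldsymbol x\le\boldsymbol c\cdot\boldsymbol x^*,$$

$$0\le i<\lfloor2^{L_0+\boldsymbol c\cdot\boldsymbol x-\boldsymbol c\cdot\boldsymbol x^*}\rfloor,\qquad o=\sum_j|c_j|-\boldsymbol c\cdot\boldsymbol x^*.$$

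A solution has least cost exactly when $\boldsymbol x^*$ is a satisfying input of largest weight. For any such $\boldsymbol x^*$, the numbers $2^{L_0+\boldsymbol c\cdot\boldsymbol x-\boldsymbol c\cdot\boldsymbol x^*}$ are proportional to the weights of the satisfying inputs $\boldsymbol x$. Their sum is at least $2^{L_0}$, and rounding removes at most $2^l$ from it. So the fraction $\rho$ of least-cost solutions with $x_1=1$ satisfies

$$|\rho-\mathrm{val}(\mathcal N)|\le\varepsilon/2. \tag{8}$$

*One linear equation.* The solutions, written as bit strings of fixed length, are recognized by a polynomial-size circuit of NAND gates. For a gate $g$ with inputs $g_1,g_2$, introduce a new bit $h$ and the equation $g_1+g_2+2g+h=3$. Given $g_1,g_2$, this equation has exactly one 0–1 solution, and in it $g$ has the correct value. Add the equation stating that the output is 1.

All left sides are at most 5. Reading the equations as digits in base 6 therefore combines them into one equation $\sum_{i\le L}a_i\beta_i=T_0$, whose 0–1 solutions $\boldsymbol\beta$ correspond bijectively to the solutions above. The cost is $\sum o_i\beta_i$, where each $o_i$ is 0 or a power of two. Put $V=\sum o_i$ and $T=2(V+1)T_0$. Let $A_i=2(V+1)a_i+2o_i$, increased by 1 for the index that represents $x_1$. For $0\le o\le V$ and $y_1\in\{0,1\}$, the equation

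$$\sum_i A_i\beta_i=T+2o+y_1 \tag{9}$$

holds if and only if $\boldsymbol\beta$ is a solution of cost $o$ with $x_1=y_1$.

*A fixed number of unknowns.* Let $B$ be a power of two larger than $\sum A_i+T+2V+1$. Let $p_i$ be the $i$th odd prime, let $M_i$ be its least power above $2BL$, and let $M=\prod_{i\le L}M_i$. Choose $\theta_i=\mu_iM/M_i$ such that

$$1\le\mu_i\le2B,\qquad\theta_i\equiv A_i\pmod B,\qquad p_i\nmid\mu_i.$$

This is possible because the congruence leaves two values of $\mu_i$, which differ by $B$. Put $H=\sum\theta_i$, so that $H<M$.

We claim that $\boldsymbol\beta\mapsto X=\sum\beta_i\theta_i$ is a bijection from $\{0,1\}^L$ onto

$$\{X \mid 0\le X\le H,\ M\text{ divides }X(H-X)\}. \tag{10}$$

Modulo $M_i$ we have $X\equiv\beta_i\theta_i$ and $H-X\equiv(1-\beta_i)\theta_i$, and $\theta_i$ is a unit. So the map is injective and takes values in (10). Conversely, let $X$ belong to (10). Since $p_i\nmid H$, the prime $p_i$ cannot divide both $X$ and $H-X$, and so $M_i$ divides one of them. Thus $X\equiv\beta_i\theta_i\pmod{M_i}$ for some bit $\beta_i$. Then $X$ and $\sum\beta_i\theta_i$ are congruent modulo $M$ and lie in $[0,M)$, so they are equal. This proves the claim. Note also that the remainder of $X$ modulo $B$ is the left side of (9).

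*The polynomial.* The map $\langle a,b\rangle=(a+b)^2+a$ is injective on $\mathbb N^2$ and at least as large as its arguments. Consider the 17 unknowns

$$y_1,y_2,t,H,M,B,T,V,X,X',U,U',o,o',e,e',e'',$$

and let $s$ abbreviate their sum. Let $\Delta$ be the sum of the squared differences of the two sides of the following equations:

$$
\begin{gathered}
s=t^4+e,\qquad s+1+e'=(t+1)^4,\qquad t=\langle H,\langle M,\langle B,\langle T,V\rangle\rangle\rangle\rangle,\\
X+X'=H,\qquad XX'=MU,\qquad X=BU'+T+2o+y_1,\\
o+o'=V,\qquad y_1+y_2=1.
\end{gathered}\tag{11}
$$

Put $G=(s+1)\Delta+o$ and $\Phi^*=\Phi_G$. Neither depends on $\mathcal N$. Since $o\le s$, whenever (11) is solvable for a given $s$, the set $\mathrm{Min}_G(s)$ consists of its solutions with least $o$.

*The domain size.* Given $\mathcal N$ and $\varepsilon$, compute the five parameters $H,M,B,T,V$ as above, and their code $t_0$. By enlarging $B$ we may assume that $t_0$ exceeds $1/\varepsilon$ and any prescribed constant.

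Let $t_0^4\le s<(t_0+1)^4$. The first line of (11) forces $t=t_0$, gives the five parameters their intended values, and determines $e,e'$. By (9) and (10), the solutions of the other two lines correspond bijectively to the solutions $\boldsymbol\beta$, with cost $o$ and $x_1=y_1$. In each of them the first 16 unknowns sum to $O(t_0^3)$, so exactly one $e''\ge0$ brings the total to $s$. Therefore $\rho_G(s)=\rho$.

Compute an integer $\sigma$ with $|\kappa\sigma-(t_0^4+2t_0^3)|\le2\kappa$, and output $n=\sigma^{4J}$. Since $\sigma^{2/3}=O(t_0^{8/3})$, the set $I_n$ lies in $[t_0^4,(t_0+1)^4)$. Lemma 3 gives

$$|P_n^{\Phi^*}(\mathtt q(0))-\rho|\le e^{-\sigma/2}\le\varepsilon/2,$$

which together with (8) is the required bound. All numbers involved have polynomial length and are computed in polynomial time. □

By (3), we have $0<P_n^{\Phi^*}(\mathtt q(0))<1$ for every $n\ge2$. The positivity problem used in [10] is thus trivial for $\Phi^*$. There is also no conflict with the obstacle to NP-completeness in [10, Theorem 5], which concerns domain sizes in unary.

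The next theorem shows that nothing harder than propositional inference can be encoded in this way.

**Theorem 5.** *For every knowledge base $\Phi$ and unary symbol $\mathtt q$ there is an algorithm that maps $n\ge2$ and $\varepsilon$ to a propositional network $\mathcal N$ such that*

$$\big|P_n^{\Phi}(\mathtt q(0))-\mathrm{val}(\mathcal N)\big|\le\varepsilon$$

*whenever $P_n^\Phi$ is defined. The algorithm runs in time polynomial in $\log n$ and $\log(1/\varepsilon)$.*

The proof uses a version of the configuration model of Bender and Canfield [2] and Bollobás [3], which we describe first.

The *1-type* of an element lists the truth values of the atoms involving only that element. The *2-type* of a pair $(a,b)$ of distinct elements lists those of all atoms over $\{a,b\}$. We write $\bar t$ for the reverse of a 2-type $t$. When the functionality conditions hold, the weight of a structure is a product of one fixed rational for each element and one for each unordered pair, depending only on their types.

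The *star* of $a$ consists of its 1-type and the set of 2-types of those pairs $(a,b)$, $b\ne a$, for which some $\mathtt f_j(a,b)$ holds. These 2-types are distinct, by functionality. We consider only stars that provide exactly one value for each $\mathtt f_j$. There are finitely many. A *census* $\boldsymbol h$ gives the number of elements with each star.

Fix a census and an assignment of stars to the elements that realizes it. A *stub* is a pair $(a,t)$ where $t$ is a 2-type in the star of $a$. The stub and its type are *two-way* if $t$ also contains a true functional atom in the reverse direction, and *one-way* otherwise. A *configuration* consists of

- for each two-way pair $\{t,\bar t\}$, a perfect matching between the $t$-stubs and the $\bar t$-stubs, or among the $t$-stubs if $t=\bar t$;
- for each element $a$, a choice of targets for its one-way stubs, which have the prescribed 1-types and differ from $a$ and from each other.

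A matched pair of stubs is an *edge*, *sent* by both its endpoints. A one-way stub with its target is an edge sent by the owner of the stub. A configuration is *valid* if it has no loops and no two edges with the same endpoints. The structures with the given stars correspond bijectively to valid configurations, together with a choice, for each pair without an edge, of a 2-type with no true functional atom between the two elements.

It is immediate from $\boldsymbol h$ whether any configuration exists. Let $\pi(\boldsymbol h)$ be the fraction of configurations that are valid, or 0 if there are none.

**Lemma 6.** *For fixed $\Phi$ the following hold.*

(a) *The number $\pi(\boldsymbol h)$ can be computed with absolute error $\varepsilon$ in time polynomial in $\log n$ and $\log(1/\varepsilon)$.*

(b) *There is a constant $c$ such that, for every census with $n\ge2$, either $\pi(\boldsymbol h)=0$ or $\pi(\boldsymbol h)\ge n^{-c}$.*

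**Proof.** (a) Choose a configuration uniformly at random. A *site* is a set of one or two elements. It is *bad* if it carries a loop or at least two edges, respectively. Let $S_j$ be the expected number of $j$-element sets of bad sites. By the Bonferroni inequalities,

$$\Big|\pi(\boldsymbol h)-\sum_{i<j}(-1)^iS_i\Big|\le S_j. \tag{12}$$

We first bound $S_j$. For two-way $t$, let $L_t$ be the number of $\bar t$-stubs, which equals the number of $t$-stubs. For one-way $t$, let $L_t$ be the number of elements with the 1-type of its target. Any given set of edges is present with probability at most the product of $6/L_t$ over these edges. This follows from the inequality $L(L-1)\cdots(L-i+1)\ge(L/3)^i$ for $i\le L$, applied with some $L\ge L_t/2$ to each matching and to each choice of distinct targets within a 1-type.

Every bad site has a *witness*. This is either a loop, or two distinct edges on a pair $\{a,b\}$, one sent by $a$ with some type $t$ and one sent by $b$ with some type $t'$. There are at most $L_t$ possible loops of type $t$. For given $t,t'$ there are at most $L_t$ choices of $b$ and $L_{t'}$ choices of $a$. So the products $\prod 6/L_t$, summed over all possible witnesses, are bounded by a constant $c_1$. Witnesses on different sites have no edge in common, and hence $S_j\le c_1^j/j!$. In (12) it therefore suffices to take $j=O(\log(1/\varepsilon))$.

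It remains to compute $S_j$ in time polynomial in $j$ and $\log n$. A *bundle* is a set $\beta$ of possible edges on one site that use distinct stubs, with at most one one-way edge from each endpoint. We require $|\beta|\ge1$ on singletons and $|\beta|\ge2$ on pairs. Give it the coefficient $(-1)^{|\beta|-1}$ in the first case and $(-1)^{|\beta|}(|\beta|-1)$ in the second. By the binomial theorem, the coefficients of the bundles present on a site sum to 1 if the site is bad, and to 0 otherwise. Thus $S_j$ is a sum over families of stub-disjoint bundles on $j$ distinct sites. Each family contributes the product of its coefficients times the probability that all its edges are present.

Every element in a site of such a family has a nonempty set of used stubs. Let $\boldsymbol\ell$ count these elements, classified by their star and the set of their used 2-types. This vector has fixed dimension and sum at most $2j$. The probability of the family depends only on $\boldsymbol h$ and $\boldsymbol\ell$, and is the reciprocal of a product of $O(j)$ integers at most $n$. The number of ways to select the elements and their used stubs is a product of multinomial coefficients, computable with $O(j)$ arithmetic operations.

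The remaining factor is the sum $A_j(\boldsymbol\ell)$ of the coefficient products of all families on $j$ sites that use exactly the selected stubs. To compute it, take one selected element and enumerate the ways to cover its selected stubs by bundles on distinct sites containing it. There are at most $d$ such bundles, so there are $O(j^d)$ possibilities. Delete the element and all stubs used by these bundles. What is left is an instance $A_{j'}(\boldsymbol\ell')$ with fewer elements. There are polynomially many pairs $(j',\boldsymbol\ell')$, so dynamic programming computes all values. (This is a form of the domain recursion of [22].)

(b) Suppose the claim fails. Then there is a sequence of censuses whose $i$th member satisfies $0<\pi<n^{-i}$. Pass to a subsequence along which the count of each star is either constant or tends to infinity. Constants below may depend on this subsequence. We show that $\pi\ge n^{-O(1)}$ along it, which is a contradiction.

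For each census fix a valid configuration. Let $A_0$ be the set of elements whose stars have constant count. Let $A$ consist of $A_0$ and all elements to which members of $A_0$ send an edge. Keep the edges sent by members of $A$ and discard the others. Only $O(1)$ edges are kept, so a fraction $n^{-O(1)}$ of all configurations contain them. We complete the configuration in a bounded number of stages. At each stage we show that a fraction $n^{-O(1)}$ of the choices create no loop or parallel edge.

First complete the matchings, one at a time. A matching with any free stub has a number of free stubs tending to infinity, and the edges already placed form a graph of bounded degree. A random completion therefore has $O(1)$ loops and parallel edges in expectation. At least half of the completions have $O(1)$ of them.

In such a completion, take an offending new edge $\{(a,t),(b,\bar t)\}$. Choose a non-offending new edge $\{(a',t),(b',\bar t)\}$ whose endpoints are neither equal nor adjacent to $a$ or $b$. One exists because degrees are bounded. Replacing the two edges by $\{(a,t),(b',\bar t)\}$ and $\{(a',t),(b,\bar t)\}$ reduces the number of offending edges. After $O(1)$ replacements none remain. Each result arises from at most $n^{O(1)}$ completions, which gives the required fraction.

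Now choose the targets of all remaining one-way stubs at random. Suppose that a new edge from $a$ to $b$ is parallel to another edge. That other edge is sent by $b$. As $a\notin A$, we have $b\notin A_0$. So the 1-types of $a$ and $b$ are both *frequent*, in the sense that their counts tend to infinity.

Consider frequent 1-types $\tau,\tau'$, possibly equal, with counts $k,k'$. Elements of type $\tau'$ sent at most $dk'$ edges in the earlier stages. Each of these acquires a parallel new edge with probability $O(1/k')$. Each of the at most $kk'$ pairs of elements of these types receives two new edges with probability $O(1/(kk'))$. The expected number of parallel edges is therefore $O(1)$. Moreover, the probability that some element of type $\tau$ receives new edges from at least half of the elements of type $\tau'$ is at most

$$k\,2^{k'}(2d/k)^{k'/2},$$

which tends to 0.

So a constant fraction of the choices have $O(1)$ parallel edges and no such element, for any frequent $\tau,\tau'$. In each of these choices, every offending new edge from $a$ can be redirected to an element of the required 1-type that is neither equal nor adjacent to $a$. Again $O(1)$ changes give a valid configuration, and each result arises from at most $n^{O(1)}$ choices. □

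**Proof of Theorem 5.** Let $W(\boldsymbol h)$ be the total weight of the structures with census $\boldsymbol h$. By Lemma 6 we can decide within the time bound whether $\pi(\boldsymbol h)=0$, in which case $W(\boldsymbol h)=0$. Otherwise we can compute $\pi(\boldsymbol h)$ with small relative error. In that case $W(\boldsymbol h)$ is the product of $\pi(\boldsymbol h)$, a multinomial coefficient, the number of configurations, and a bounded number of powers of fixed nonnegative rationals. The exponents count the elements, the edges, and the pairs without an edge, by type. They are polynomials in $\boldsymbol h$ of degree at most two.

Apart from $\pi(\boldsymbol h)$, this is a product and quotient of boundedly many factorials and powers whose arguments have $O(\log n)$ bits. Zero factors are easily recognized. The logarithms of the others can be computed to $i$ bits in time polynomial in $i$ and $\log n$, using Stirling's series for large factorials. Hence we can compute nonnegative integers $\mu(\boldsymbol h)$ and $e(\boldsymbol h)$, of polynomial length, such that $\mu(\boldsymbol h)2^{e(\boldsymbol h)}$ approximates $2^{e_0}W(\boldsymbol h)$ with relative error $\varepsilon/4$. Here $e_0$ is an offset independent of $\boldsymbol h$.

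The inputs of $\mathcal N$ are $x_1$ and the bits of a census $\boldsymbol h$ and of three nonnegative integers $e,i,j$. The circuit checks that $\boldsymbol h$ has total $n$, that $e=e(\boldsymbol h)$, $i<\mu(\boldsymbol h)$ and $j<n$, and that $x_1=1$ exactly when $j$ is less than the number of elements satisfying $\mathtt q$. Choose $\boldsymbol c$ so that $\boldsymbol c\cdot\boldsymbol x=e$. Then $\mathrm{val}(\mathcal N)$ is within $\varepsilon$ of the expected fraction of elements satisfying $\mathtt q$. By symmetry this expectation is $P_n^\Phi(\mathtt q(0))$. □

Theorems 4 and 5 transfer results about propositional inference, such as the hardness of approximation shown by Dagum and Luby [5], to the dependence on the domain size.

**Corollary 7.** *Consider the problem of approximating $P_n^\Phi(\mathtt q(0))$, where it is defined, for a fixed knowledge base $\Phi$ and a unary symbol $\mathtt q$.*

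(a) *Absolute error $1/4$ is achievable in deterministic time polynomial in $\log n$, for all $\Phi$ and $\mathtt q$, if and only if* P = NP.

(b) *Absolute error $\varepsilon$ is achievable in deterministic time polynomial in $\log n$ and $\log(1/\varepsilon)$, for all $\Phi$ and $\mathtt q$, if and only if every* #P *function is computable in polynomial time.*

*In both cases an algorithm for the single knowledge base $\Phi^*$ already implies the collapse.*

**Proof.** Let $\psi(\boldsymbol x')$ be a propositional formula. For (a), take the circuit $(x_1\wedge\psi(\boldsymbol x'))\vee(\neg x_1\wedge\boldsymbol x'=0)$, with $c_1=3$ and all other weights 0. Its value is 0 if $\psi$ is unsatisfiable, and at least $8/9$ otherwise. Theorem 4 with $\varepsilon=1/8$ reduces the distinction to approximation with error $1/4$. For (b), take the circuit $x_1\leftrightarrow\psi(\boldsymbol x')$ with $\boldsymbol c=0$. Its value is the fraction of assignments satisfying $\psi$, and Theorem 4 with exponentially small $\varepsilon$ recovers their number.

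For the converses, apply Theorem 5 and then (8). It remains to find the least cost and to count the least-cost solutions, with and without the condition $x_1=1$. Under either hypothesis P = NP, so the least cost can be found by binary search. In (b) the counts can be computed exactly. For (a) we use Stockmeyer's theorem [19] that the number of satisfying inputs of a circuit can be approximated within any fixed ratio greater than 1 in polynomial time with a $\Sigma_2^p$ oracle. If P = NP, the oracle can be removed. □

## 4. Limit probabilities

Convergence would give a way around these lower bounds, as in [10, Theorem 6]. First-order probabilities do converge for unconditioned random unary functions (Lynch [16]), and limits have been determined for particular families of Markov logic networks (Koponen [13], Tousinejad and Koponen [21]). For $\Phi^*$, on the other hand, Theorem 4 shows that every point of $[0,1]$ is an accumulation point of $P_n^{\Phi^*}(\mathtt q(0))$.

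We now ask what can be computed when convergence is guaranteed. A real is *limit-computable* if it is the limit of a computable sequence of rationals, with no condition on the rate.

**Theorem 8.** (a) *A real $\alpha\in[0,1]$ equals $\lim_nP_n^\Phi(\mathtt q(0))$ for some knowledge base $\Phi$ and unary $\mathtt q$ if and only if it is limit-computable. The knowledge base can always be chosen plain.*

(b) *No algorithm determines this limit from a plain $\Phi$, even under the promise that it exists and is 0 or 1.*

(c) *There is a plain $\Phi$ for which the limit $\alpha$ exists, but no computable function $n_0$ satisfies $|P_n^\Phi(\mathtt q(0))-\alpha|\le\varepsilon$ for all $\varepsilon$ and all $n\ge n_0(\varepsilon)$.*

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [18]. From a program enumerating a set $A\subseteq\mathbb N^j$, it effectively provides an integer polynomial $F$ such that $\boldsymbol a\in A$ if and only if $F(\boldsymbol a,\boldsymbol v)=0$ for some tuple $\boldsymbol v$ of natural numbers.

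**Proof.** (a) The probabilities $P_n^\Phi(\mathtt q(0))$ are computable rationals, so their limit is limit-computable.

Conversely, let $(\alpha_t)$ be a computable sequence of rationals converging to $\alpha$. We may assume that $\alpha_t\in[0,1]$. Let $F(y_1,y_2,t,\boldsymbol v)$ represent the set of triples with $y_1+y_2>0$ and $y_1/(y_1+y_2)=\alpha_t$. Add one further variable, write $s$ for the sum of all variables, and put

$$G=(s+1)F^2-t.$$

For large $s$, the polynomial $F$ has a zero with coordinate sum at most $s$, which the further variable pads to $s$. Since $t\le s$, the minimizers of $G$ are the padded zeros with the largest value $t(s)$ of $t$. Thus $\rho_G(s)=\alpha_{t(s)}$. Every $t$ occurs in some zero, so $t(s)\to\infty$. Lemma 3 now gives $P_n^{\Phi_G}(\mathtt q(0))\to\alpha$.

(b) Given a Turing machine, let $\alpha_t$ be 1 if it halts within $t$ steps, and 0 otherwise. The construction in (a) is effective, and the resulting limit is 1 exactly when the machine halts.

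(c) Apply (a) to a limit-computable real that is not computable, such as $\sum_{i\in K}4^{-i}$ for the halting set $K$. If $n_0$ were computable, exact inference at domain size $n_0(\varepsilon)$ would compute this real. □

The threshold required by the constant-time method of [10] therefore cannot, in general, be computed for this class, although each individual probability can be computed in time polynomial in $n$.

## 5. Conclusion

For two-variable knowledge bases with functional relations, we have identified the complexity of approximating unary atomic queries as a function of the binary domain size. It is the complexity of propositional inference. Each such query reduces to a network of polylogarithmic size, and each network reduces to a domain size for one fixed knowledge base. The conclusion of [10], that constructing a propositional network is hard to improve on in the worst case, thus has a counterpart inside a liftable class and at an exponentially smaller scale. Here it takes the form of an unconditional equivalence.

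The lower bounds and Theorem 8(b,c) carry over to conditional probabilities of $\mathrm C^2$ sentences under the uniform distribution. They show that a simple spectrum says little about the difficulty of inference, since the proportions among models can carry out computations that the logic cannot express. The results are asymptotic, and the domain sizes produced by Theorem 4 are far beyond those of applications.

Two questions remain. Theorem 5 is proved for the knowledge bases of Definition 1, and we have not extended it to all of $\mathrm C^2$, where existential requirements such as surjectivity need further counting arguments. We also do not know how few functional relations suffice for Theorem 4. The functionality conditions are the only place where equality enters $\Phi^*$, so this second question asks how much reasoning about equality is needed for universality.
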